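\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof of the Upper Approximation Bound for Neural Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural oscillator passes an input signal through a second-order ordinary differential equation (ODE) and applies a multilayer perceptron (MLP) to the resulting state. Huang, Zuev, Xia, and Beer bounded the error with which this architecture approximates a causal operator. Their proof reconstructs the input from its sine transform and then invokes an approximation theorem for deep networks. In this study, a short proof is given that needs neither step. The ODE consists of a clock and a row of saturating ramps, and a sign argument shows that inputs with nearby states have nearby histories. The readout is an explicit minimum of cones. No result from Fourier analysis or approximation theory is used. The network sizes are unchanged and the bound is stronger: with $M$ states per input channel, the encoding error improves from order $(\ln M)^2/M$ to $1/M$, and the prefactor of the readout error from order $M^5$ to $M^2$. The companion bound for incrementally stable second-order systems is also given a shorter derivation from Barron's theorem.
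\end{abstract}

\begin{keyword}
Neural oscillator \sep Approximation bound \sep Causal operator \sep Lipschitz extension \sep Incremental stability
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec1}

Many learning problems ask for a map from one temporal function to another in which the present output depends only on the past input. Neural oscillators \citep{rusch2021,lanthaler2023} represent such maps by storing the past in the state of a second-order ordinary differential equation (ODE). The basic approximation question is how large the ODE and its readout must be to reach a given accuracy.

\citet{lanthaler2023} proved that neural oscillators are universal, using the fact that forced harmonic oscillators compute a windowed sine transform of the input. \citet{huang2025} made this argument quantitative for an ODE followed by a multilayer perceptron (MLP). Their Theorem 1 bounds the error for a general causal operator. In its proof, the input history is smoothed by a Gevrey mollifier, a Fourier series is truncated using Jackson's estimates, and the smoothing width and the order of differentiation are optimized. The operator is then composed with the reconstructed input, the derivatives of this composition are estimated, and an approximation theorem of \citet{hanin2019} is applied. Their Theorem 2 treats incrementally stable second-order systems, following \citet{hanson2020}. Both theorems are used in the generalization analysis of \citet{huang2026}. No other proof of Theorem 1 is known to the present author.

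In this study, Theorem 1 of \citet{huang2025} is proved by a different construction, in which the input is never reconstructed. Section~\ref{sec2} describes the architecture and the assumptions. Section~\ref{sec3} contains the formal statements, and the two appendices contain the proofs. The contributions are the following.
\begin{enumerate}
\item In Section~\ref{subsec3.1}, Theorem 1 is obtained from three elementary lemmas, without quoting any approximation result. Corollary 1 checks that it implies Theorem 1 of \citet{huang2025}, including its constants, widths, and depth.
\item The new bound has no logarithmic factor and no threshold on the number of states. This answers the question in Remark 7 of \citet{huang2025}, whether a nonlinear encoder can improve on the rate $(\ln M)^2/M$.
\item In Section~\ref{subsec3.2}, their Theorem 2 is also reproved. Barron's theorem is quoted there, as it is in the original proof, and the two original lemmas on flows are replaced by one short estimate.
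\end{enumerate}

{\bf Notations:} For a vector, $|\cdot|$, $|\cdot|_2$, and $|\cdot|_\infty$ are the $\ell^1$, Euclidean, and maximum norms. $C([0,T];\R^p)$ is the space of all continuous functions from $[0,T]$ to $\R^p$, and $\|\bu\|_t=\sup_{0\le s\le t}|\bu(s)|$. Every MLP uses the Rectified Linear Unit (ReLU) $\sigma(a)=\max(0,a)$.

\section{Neural Oscillator}
\label{sec2}

The architecture of \citet{huang2025} sends $\bu\in C([0,T];\R^p)$ to $\by\in C([0,T];\R^q)$ through
\begin{equation}
\bx''(t)=\varGamma[\bx(t),\bx'(t),\bu(t)],\qquad
\by(t)=\varPi[\bx(t),\bu(0),t],\qquad
\bx(0)=\bx'(0)=\mathbf 0 .
\label{eq:osc}
\end{equation}
Here $\varGamma$ is an MLP with one hidden layer, and $\varPi$ is an MLP with $H$ hidden layers, that is, of depth $H+1$. All layers have biases, and the output layers are affine. Unused states and neurons can be added with zero weights, so it suffices to construct networks whose widths are at most the stated ones.

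{\bf Assumption 1:} $K\subset C([0,T];\R^p)$ is nonempty, and every component of every $\bu\in K$ satisfies $|u_i(t)|\le B_K$ and $|u_i(t)-u_i(s)|\le L_K|t-s|$.

{\bf Assumption 2:} $\Phi=[\Phi_1,\dots,\Phi_q]:C([0,T];\R^p)\to C([0,T];\R^q)$ is causal, meaning that $\Phi[\bu](t)$ is determined by the restriction of $\bu$ to $[0,t]$. For all continuous $\bu$ and $\bv$,
\[
\|\Phi_j[\bu]-\Phi_j[\bv]\|_T\le\phi_j(\|\bu-\bv\|_T),
\]
where $\phi_j$ is nondecreasing, $\phi_j(0)=0$, and $\lambda_j=\phi_j'(0)$ is finite. The sum $\phi_1+\dots+\phi_q$ is denoted by $\phi_\Phi$.

{\bf Assumption 3:} For every $\bu\in K$, the function $t\mapsto\Phi_j[\bu](t)$ is Lipschitz with constant $D_j$.

These assumptions follow from the hypotheses of Theorem 1 in \citet{huang2025}. The finiteness of $\lambda_j$ is implicit there, since $\lambda_j$ appears in their bound.

{\bf Informal Statement of Theorem 1:} {\it With $pM$ states and a readout having $H$ hidden layers, Eq.~\eqref{eq:osc} can approximate $\Phi$ uniformly on $K$ with error $\phi_\Phi(8pL_KT/M)+O\big(qpM^2H^{-1/(pM+1)}\big)$.}

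{\bf Informal Statement of Theorem 2:} {\it If the target is an incrementally stable second-order system whose right-hand side and output map are Barron functions, then error $\varepsilon$ is reached by one-hidden-layer MLPs $\varGamma$ and $\varPi$ of width $O(\varepsilon^{-2})$.}

\section{Upper Approximation Bounds of the Neural Oscillator}
\label{sec3}

\subsection{Causal Continuous Operators}
\label{subsec3.1}

The argument has three steps. Lemma 1 shows that the data seen by the readout determine the input history up to a small error. Lemma 2 deduces that the target value is a Lipschitz function of these data, up to an additive error. Lemma 3 approximates every such function by a narrow MLP. The proofs are given in \ref{appA}.

Fix a positive integer $M$, and put $\Delta=T/M$ and $t_k=k\Delta$. Let $\chi(a)=\sigma(a)-\sigma(a-1)$ be the ramp that equals $0$ for $a\le0$, $a$ on $[0,1]$, and $1$ for $a\ge1$. The encoder consists of a clock $c$ and states $x_{k,i}$, all starting from rest:
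\begin{equation}
c''=1,\qquad
x_{k,i}''=\frac{2}{T^2}\,\chi\!\left(\frac12+\frac{u_i}{4B_K}+\frac{c'-t_k}{4\Delta}\right),
\qquad 1\le k\le M-1,\quad 1\le i\le p .
\label{eq:enc}
\end{equation}
This is an ODE of the form in Eq.~\eqref{eq:osc}, with $p(M-1)+1\le pM$ states and $2p(M-1)$ hidden neurons. Since $c'(t)=t$, the $k^{\mathrm{th}}$ ramp is saturated, and hence ignores the input, except at times near $t_k$. The readout uses the vector
\begin{equation}
\bz(\bu,t)=\left[\big(x_{k,i}(t)\big)_{k,i},\ \left(\frac12+\frac{u_i(0)}{2B_K}\right)_{i},\ \frac tT\right]\in\R^m,
\qquad m=pM+1,
\label{eq:code}
\end{equation}
which is an affine function of $[\bx(t),\bu(0),t]$. In the trivial case $B_K=0$, the quotient $u_i/B_K$ is read as zero.

{\bf Lemma 1:} {\it Under Assumption 1, $\bz$ maps $K\times[0,T]$ into $[0,1]^m$, and each of its coordinates is Lipschitz in $t$ with constant $2/T$. For all $\bu,\bv\in K$ and $t\in[0,T]$,
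\begin{equation}
\|\bu-\bv\|_t\le\varepsilon_K+4pB_KM^2\,|\bz(\bu,t)-\bz(\bv,t)|_\infty,
\qquad \varepsilon_K=\frac{8pL_KT}{M}.
\label{eq:inj}
\end{equation}}

{\bf Remark 1:} A clock state already occurs in \citet{lanthaler2023}, where it supplies the time to the readout. Opening recurrent units only during prescribed time windows is also a familiar design, as in \citet{neil2016}. Here the clock and the input enter the same ramp, so one hidden layer suffices. The gating is not sharp, but Lemma 1 only needs the ramp to be monotone while the gate opens and closes.

{\bf Lemma 2:} {\it Under Assumptions 1 to 3, for all $\bu,\bv\in K$, all $s,t\in[0,T]$, and $1\le j\le q$,
\begin{equation}
\big|\Phi_j[\bu](t)-\Phi_j[\bv](s)\big|\le\phi_j(\varepsilon_K)+A_j\,|\bz(\bu,t)-\bz(\bv,s)|_\infty,
\qquad A_j=TD_j+12pB_KM^2\lambda_j .
\label{eq:lip}
\end{equation}}

{\bf Lemma 3:} {\it Let $E$ be a nonempty set and $\eta,A\ge0$. Suppose that $\bz:E\to[0,1]^m$ and $f:E\to\R$ satisfy
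\begin{equation}
|f(e)-f(e')|\le\eta+A\,|\bz(e)-\bz(e')|_\infty\qquad\text{for all } e,e'\in E.
\label{eq:almost}
\end{equation}
Then, for every positive integer $H$, there is an MLP $P$ with $H$ hidden layers of width $m+3$ such that $|f(e)-P[\bz(e)]|\le\eta+8AH^{-1/m}$ for all $e\in E$.}

{\bf Remark 2:} The ideas behind Lemma 3 are known. The minimum of cones is the extension formula of \citet{mcshane1934}. Decoders obtained by Lipschitz extension from a finite net appear in \citet{cohen2022}, and wide ReLU networks realizing such formulas are given by \citet{hong2026}. Computing one maximum or minimum per narrow layer is the device of \citet{hanin2019} and \citet{haninsellke2017}. What matters here is that $f$ need not be a function of $\bz$. No reconstruction map therefore has to be defined or differentiated.

{\bf Theorem 1:} {\it Let Assumptions 1 to 3 hold, and let $M$ and $H$ be positive integers. There are MLPs $\varGamma$ and $\varPi$ for which the output of Eq.~\eqref{eq:osc} satisfies
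\begin{equation}
\big|\Phi[\bu](t)-\by(t)\big|\le
\phi_\Phi\!\left(\frac{8pL_KT}{M}\right)
+\frac{8}{H^{1/(pM+1)}}\sum_{j=1}^q\left(TD_j+12pB_KM^2\lambda_j\right)
\label{eq:main}
\end{equation}
for all $\bu\in K$ and $t\in[0,T]$. The MLP $\varGamma$ has one hidden layer, with input, hidden, and output widths $p(2M+1)$, $2pM$, and $pM$. The MLP $\varPi$ has depth $H+1$, with input, hidden, and output widths $p(M+1)+1$, $q[p(M+1)+4]$, and $q$.}

{\bf Corollary 1 (Theorem 1 of \citealp{huang2025}):} {\it Let $M\ge2$, $d=p(M+1)+1$, $B_\Omega=2\max(TB_K,B_K,T)$, $c_K\ge1$, and $c_L\ge3$. The error of the networks in Theorem 1 is at most
\begin{equation}
\phi_\Phi\!\left[\frac{32c_KTpL_K(\ln M)^2}{M}\right]
+\frac{B_\Omega\,d^2}{(0.5H)^{1/d}}\sum_{j=1}^qL_{\psi_j}(M),
\label{eq:old}
\end{equation}
where $L_{\psi_j}(M)=\max\left\{D_j+pB_KM^3T^{-1}c_L\lambda_j,\ \max(1+2M,T^{-1})\lambda_j\right\}$.}

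{\bf Remark 3:} Eq.~\eqref{eq:old} is Eq.~(20) of \citet{huang2025}. Their constants satisfy $c_K>1$ and $c_L\ge3$ (see their Lemma 1 and Appendix A.4), and their admissible values of $M$ exceed two. Corollary 1 thus contains the whole of their theorem. Their Remark 6 observes separately that the sine transform method carries over to linear state-space models. The encoder in Eq.~\eqref{eq:enc} is nonlinear, so no such claim is made for it.

{\bf Remark 4:} The encoder does not depend on $\Phi$. For such encoders, the order $1/M$ is optimal under Assumptions 1 to 3, by the standard argument of \citet{devore1989}. Let $p=q=1$, let $K$ consist of all $L_K$-Lipschitz functions vanishing at $0$, and let $\varGamma$ be any MLP with $M$ outputs. The continuous functions that vanish at $0$ and are linear on each of $M+1$ equal subintervals form a space of dimension $M+1$. Its sphere $\|u\|_T=L_KT/(2M+2)$ lies in $K$. By the Borsuk--Ulam theorem, some pair $\pm u$ on this sphere has the same state $\bx(T)$. If $|u|$ is largest at $s_0$, then for $\Phi[v](t)=v(\min(t,s_0))$ every readout has error at least $L_KT/(2M+2)$ on one of $\pm u$.

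\subsection{Second-Order Dynamical Systems}
\label{subsec3.2}

This subsection is independent of the previous one, and its proofs are given in \ref{appB}. The target is now the system
\begin{equation}
\hat\bx''(t)=g[\hat\bx(t),\hat\bx'(t),\bu(t)],\qquad
\hat\by(t)=h[\hat\bx(t)],\qquad
\hat\bx(0)=\hat\bx'(0)=\mathbf 0,
\label{eq:sys}
\end{equation}
with $\hat\bx(t)\in\R^r$ and $\hat\by(t)\in\R^q$. The inputs range over a nonempty set $K\subset C([0,T];\R^p)$. The components of $\bu$, $\hat\bx$, and $\hat\bx'$ are bounded on $K\times[0,T]$ by $B_K$, $B_{\hat\bx}$, and $B_{\hat\bx'}$. For a fixed input, $S_{t,s}\xi$ denotes the position and velocity at time $t$ of the solution of the target ODE that starts from $\xi\in\R^{2r}$ at time $s$.

{\bf Assumption 4:} On every compact set, each component of $g$ and $h$ has the form $\int e^{\mathrm i\omega\cdot\xi}F(\omega)\,\mathrm d\omega$. The norms $\int(1+|\omega|)|F(\omega)|\,\mathrm d\omega$ are bounded by positive constants $V_g$ and $V_h$, respectively, that do not depend on the set. In particular, $g$ and $h$ are bounded and Lipschitz. The Lipschitz constant of $h$ for the norm $|\cdot|$ is denoted by $L_h$.

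{\bf Assumption 5:} For some $\alpha>0$, let $B_{\bx}=B_{\hat\bx}+\alpha B_\beta$, $B_{\bx'}=B_{\hat\bx'}+\alpha B_\beta$, and $\Omega=[-B_{\bx},B_{\bx}]^r\times[-B_{\bx'},B_{\bx'}]^r$. For all $\bu\in K$, $\xi,\xi'\in\Omega$, and $0\le s\le t\le T$,
\begin{equation}
|S_{t,s}\xi-S_{t,s}\xi'|\le\beta(|\xi-\xi'|_2,\,t-s).
\label{eq:stab}
\end{equation}
Here $\beta(a,\tau)$ increases in $a$, $\beta(0,\tau)=0$, and the derivative $b(\tau)=\partial_a\beta(0^+,\tau)$ has the finite integral $B_\beta=\int_0^\infty b(\tau)\,\mathrm d\tau$.

Eq.~\eqref{eq:stab} follows from the uniform asymptotic incremental stability in Definition 1 of \citet{huang2025}, with $\beta$ the sum of the functions $\beta_k$ there. The number $B_\beta$ is their stability bound.

{\bf Lemma 4:} {\it Let Assumptions 4 and 5 hold with $B_\beta>0$. Suppose that an MLP $\varGamma$ satisfies $|\varGamma-g|_2\le\eta<\alpha$ on $\Omega\times[-B_K,B_K]^p$. Then, for all $\bu\in K$ and $t\in[0,T]$, the solution of Eq.~\eqref{eq:osc} satisfies $(\bx(t),\bx'(t))\in\Omega$ and $|\bx(t)-\hat\bx(t)|\le\eta B_\beta$.}

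{\bf Remark 5:} The proof of Lemma 4 uses the classical interpolation between two flows that underlies the Alekseev--Gr\"obner formula \citep{hairer1993} and the arguments of \citet{hanson2020} and \citet{huang2025}. Applying Eq.~\eqref{eq:stab} directly to its increments makes the Jacobian of the flow unnecessary. A first-exit argument keeps the neural solution in $\Omega$.

{\bf Theorem 2 (Theorem 2 of \citealp{huang2025}):} {\it Let Assumptions 4 and 5 hold, and let $0<\varepsilon_1\le\alpha/r$ and $\varepsilon_2>0$. There are one-hidden-layer MLPs $\varGamma$ and $\varPi$ for which
\begin{equation}
|\by(t)-\hat\by(t)|\le L_hB_\beta\sqrt r\,\varepsilon_1+q\varepsilon_2
\label{eq:second}
\end{equation}
for all $\bu\in K$ and $t\in[0,T]$. The input, hidden, and output widths are $2r+p$, $8r\lceil C_\varGamma\varepsilon_1^{-2}\rceil$, and $r$ for $\varGamma$, and $r+p+1$, $8q\lceil C_\varPi\varepsilon_2^{-2}\rceil$, and $q$ for $\varPi$. The constant $C_\varGamma$ is determined by $g$, $r$, $p$, $B_{\bx}$, $B_{\bx'}$, and $B_K$, and the constant $C_\varPi$ by $h$, $r$, and $B_{\bx}$.}

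\section{Conclusions}

The approximation bound of the neural oscillator for causal operators follows from two facts. A row of ramps driven by a clock separates input histories that differ by more than a constant multiple of $1/M$, and a function that is Lipschitz up to an additive error is close to a minimum of cones. These facts replace the mollifier, the Fourier estimates, the parameter optimization, the analysis of a reconstruction map, and the quoted theorem on deep networks, and they give a smaller bound for the same network sizes. The exponent $1/(pM+1)$ still tends to zero as $M$ grows, so the curse of parametric complexity remains in this bound. For stable second-order systems, the polynomial bound follows from Barron's theorem and a single estimate along the flow.

\appendix

\section{Proofs for Lemmas and Theorem 1 in Section \ref{subsec3.1}}
\label{appA}

\subsection{Proof of Lemma 1}

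{\bf Proof:} Since $0\le x_{k,i}''\le2/T^2$, integration gives $0\le x_{k,i}'\le2/T$ and $0\le x_{k,i}\le1$. This proves the first sentence of the lemma.

Let $\rho=|\bz(\bu,t)-\bz(\bv,t)|_\infty$, fix $i$, and put $w=u_i-v_i$. The function $w$ is $2L_K$-Lipschitz, and every point of $[0,t]$ is within $\Delta$ of some $t_k\le t$ with $0\le k\le M-1$. Eq.~\eqref{eq:inj} therefore follows, by summing over $i$, once it is shown for these $k$ that
\begin{equation}
|w(t_k)|\le6L_K\Delta+4B_KM^2\rho .
\label{eq:node}
\end{equation}
For $k=0$, Eq.~\eqref{eq:code} gives $|w(0)|\le2B_K\rho$. For $k\ge1$, it may be assumed, after exchanging $\bu$ and $\bv$ if necessary, that $w(t_k)=6L_K\Delta+\gamma$ with $\gamma>0$. Then $w(s)\ge\gamma$ whenever $|s-t_k|\le3\Delta$. Let $\theta(s)$ be the value at time $s$ of the ramp $\chi$ in Eq.~\eqref{eq:enc} for the input $\bu$, minus its value for the input $\bv$. The input contributes at most $1/4$ in absolute value to the argument of $\chi$. Hence:
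\begin{itemize}
\item if $|s-t_k|\ge3\Delta$, both ramps are saturated at the same value, and $\theta(s)=0$;
\item if $|s-t_k|\le3\Delta$, then $\theta(s)\ge0$, because $w(s)>0$ and $\chi$ is nondecreasing;
\item if $|s-t_k|\le\Delta$, both arguments lie in $[0,1]$, and $\theta(s)=w(s)/(4B_K)\ge\gamma/(4B_K)$.
\end{itemize}
Integrating Eq.~\eqref{eq:enc} twice, and keeping only the interval $[t_k-\Delta,t_k]\subset[0,t]$, gives
\[
\rho\ge\frac{2}{T^2}\int_0^t(t-s)\,\theta(s)\,\mathrm ds
\ge\frac{2}{T^2}\cdot\frac{\Delta^2}{2}\cdot\frac{\gamma}{4B_K}
=\frac{\gamma}{4B_KM^2},
\]
which is Eq.~\eqref{eq:node}.
\hfill$\blacksquare$

\subsection{Proof of Lemma 2}

{\bf Proof:} Let $\rho=|\bz(\bu,t)-\bz(\bv,s)|_\infty$. The last coordinate of $\bz$ gives $|t-s|\le T\rho$. By Lemma 1, $|\bz(\bu,t)-\bz(\bv,t)|_\infty\le3\rho$, and hence $\|\bu-\bv\|_t\le\varepsilon_K+\ell$ with $\ell=12pB_KM^2\rho$.

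Hold both inputs constant after time $t$. By causality, this does not change their outputs at time $t$. The segment in $C([0,T];\R^p)$ joining the two modified inputs has length at most $\varepsilon_K+\ell$. Cutting it into one piece of length at most $\varepsilon_K$ and $N$ pieces of length at most $\ell/N$ gives
\[
\big|\Phi_j[\bu](t)-\Phi_j[\bv](t)\big|\le\phi_j(\varepsilon_K)+N\phi_j(\ell/N)
\longrightarrow\phi_j(\varepsilon_K)+\lambda_j\ell\qquad(N\to\infty).
\]
Adding $|\Phi_j[\bv](t)-\Phi_j[\bv](s)|\le D_jT\rho$ proves Eq.~\eqref{eq:lip}.
\hfill$\blacksquare$

\subsection{Proof of Lemma 3}

{\bf Proof:} If $H^{1/m}<2$, let $P$ be constant and equal to any value of $f$. Its error is at most $\eta+A$, which suffices. Otherwise, put $n=\lfloor H^{1/m}/2\rfloor\ge H^{1/m}/4$. Divide $[0,1]^m$ into $n^m$ cubes of side $1/n$. For each cube that meets $\bz(E)$, choose $e_l\in E$ with $\bz(e_l)$ in that cube, and define
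\begin{equation}
P(\xi)=\min_l\big\{f(e_l)+A\,|\xi-\bz(e_l)|_\infty\big\},\qquad\xi\in[0,1]^m .
\label{eq:cones}
\end{equation}
Let $\xi=\bz(e)$. By Eq.~\eqref{eq:almost}, every term of the minimum is at least $f(e)-\eta$, and the term from a cube containing $\xi$ is at most $f(e)+\eta+2A/n$. The error is thus at most $\eta+8AH^{-1/m}$.

To compute $P$, store $m+2$ quantities: the coordinates of $\xi$, a running maximum, and a running minimum. Consider an operation that overwrites one of the last two by
\[
\max(a,a')=a+\sigma(a'-a)\qquad\text{or}\qquad\min(a,a')=a'-\sigma(a'-a),
\]
where $a$ and $a'$ are affine in the stored quantities. One hidden layer of width $m+3$ performs it. One neuron computes $\sigma(a'-a)$. The others pass on each stored quantity $w$ as $\sigma(w+C)=w+C$, where $C$ bounds $|w|$ on $[0,1]^m$. The updated quantities are affine in the outputs of these neurons, and this affine map is absorbed into the next layer.

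Each term in Eq.~\eqref{eq:cones} is a maximum of $2m$ affine functions of $\xi$. It is built by $2m-1$ operations and entered into the running minimum by one more. The number of hidden layers needed is therefore at most $2m\,n^m\le(2n)^m\le H$. Any remaining layers pass the result on.
\hfill$\blacksquare$

\subsection{Proofs of Theorem 1 and Corollary 1}

{\bf Proof of Theorem 1:} Take $\varGamma$ from Eq.~\eqref{eq:enc}. By Lemmas 1 and 2, Lemma 3 applies to $E=K\times[0,T]$ and $f(\bu,t)=\Phi_j[\bu](t)$, with $\eta=\phi_j(\varepsilon_K)$ and $A=A_j$. Let $\varPi$ run the resulting $q$ networks side by side, with the affine map in Eq.~\eqref{eq:code} absorbed into the first layer. Its hidden width is $q(pM+4)\le q[p(M+1)+4]$. Summing the $q$ errors gives Eq.~\eqref{eq:main}.
\hfill$\blacksquare$

{\bf Proof of Corollary 1:} Since $32(\ln2)^2>8$, the first term of Eq.~\eqref{eq:main} is at most the first term of Eq.~\eqref{eq:old}. The same holds for the second terms, because $(0.5H)^{-1/d}\ge H^{-1/m}$ and because $B_\Omega\ge2T$, $d\ge4$, and $c_LM\ge6$ give $B_\Omega d^2L_{\psi_j}(M)\ge32\,(TD_j+6pB_KM^2\lambda_j)\ge8A_j$.
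\hfill$\blacksquare$

\section{Proofs for Lemma 4 and Theorem 2 in Section \ref{subsec3.2}}
\label{appB}

\subsection{Proof of Lemma 4}

{\bf Proof:} Write $\zeta=(\bx,\bx')$ and $\hat\zeta=(\hat\bx,\hat\bx')$. Both start at the origin, an interior point of $\Omega$. Let $t_*$ be the first time at which $\zeta$ meets $\partial\Omega$, or $t_*=T$ if there is none. Fix $t\le t_*$ and put $G(s)=S_{t,s}\zeta(s)$, so that $G(0)=\hat\zeta(t)$ and $G(t)=\zeta(t)$. For $0<\delta\le s\le t$,
\[
G(s)-G(s-\delta)=S_{t,s}\zeta(s)-S_{t,s}\xi_\delta,\qquad\xi_\delta=S_{s,s-\delta}\zeta(s-\delta).
\]
The points $\zeta(s)$ and $\xi_\delta$ are reached from the same point in time $\delta$, along the neural and the target vector fields. Both paths have bounded speed, and the maps $S_{t,s}$ are uniformly Lipschitz, so $G$ is Lipschitz. The two fields are continuous and differ by at most $\eta$ at $[\zeta(s),\bu(s)]$, so $|\zeta(s)-\xi_\delta|_2\le\eta\delta+o(\delta)$. If $s<t$, then $\zeta(s)$ is interior to $\Omega$, and $\xi_\delta\in\Omega$ for small $\delta$. Eq.~\eqref{eq:stab} now gives $|G'(s)|\le\eta\,b(t-s)$ for almost every $s$. Integration yields
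\[
|\zeta(t)-\hat\zeta(t)|\le\eta B_\beta<\alpha B_\beta\qquad\text{for all } t\le t_* .
\]
The distance from $\hat\zeta(t_*)$ to $\partial\Omega$ is at least $\alpha B_\beta$. Hence $\zeta(t_*)\notin\partial\Omega$, so $\zeta$ never meets the boundary and $t_*=T$.
\hfill$\blacksquare$

\subsection{Proof of Theorem 2}

{\bf Proof:} The theorem of \citet{barron1992} is used in the form proved by \citet[Proposition 2.2]{caragea2023}, specialized to a cube. There is a universal constant $\kappa$ with the following property. Let $R\ge1$ and $V>0$, and let $f(\xi)=\int e^{\mathrm i\omega\cdot\xi}F(\omega)\,\mathrm d\omega$ be real-valued on $[-R,R]^n$, with $\int(1+|\omega|)|F(\omega)|\,\mathrm d\omega\le V$. Then, for every positive integer $N$, some ReLU network with one hidden layer of $8N$ neurons differs from $f$ by at most $\kappa\sqrt n\,RVN^{-1/2}$ on $[-R,R]^n$.

Apply this to each component of $g$ and $h$, with $N=\lceil C_\varGamma\varepsilon_1^{-2}\rceil$ and $N=\lceil C_\varPi\varepsilon_2^{-2}\rceil$, respectively, where
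\[
C_\varGamma=4\kappa^2(2r+p)V_g^2\max(1,B_{\bx},B_{\bx'},B_K)^2,\qquad
C_\varPi=\kappa^2rV_h^2\max(1,B_{\bx})^2 .
\]
Placing the scalar networks side by side gives MLPs of the stated widths, where $\varPi$ ignores $\bu(0)$ and $t$. They satisfy $|\varGamma-g|_2\le\sqrt r\,\varepsilon_1/2<\alpha$ on $\Omega\times[-B_K,B_K]^p$ and $|\varPi-h|\le q\varepsilon_2$ on $[-B_{\bx},B_{\bx}]^r$. If $B_\beta>0$, Lemma 4 shows that $\bx(t)$ stays in the latter cube and that
\[
|\by(t)-\hat\by(t)|\le q\varepsilon_2+L_h|\bx(t)-\hat\bx(t)|\le q\varepsilon_2+L_hB_\beta\sqrt r\,\varepsilon_1 .
\]

If $B_\beta=0$, then $b(\tau)=0$ for some $\tau\in(0,T]$. Applying Eq.~\eqref{eq:stab} along finely divided segments shows that $S_{\tau,0}$ is constant on $\Omega$. Flow maps are injective, so $\Omega=\{\mathbf 0\}$ and $\hat\bx\equiv\mathbf 0$. Eq.~\eqref{eq:second} then holds with $\varGamma=0$ and the same $\varPi$.
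\hfill$\blacksquare$

\end{document}
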